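# A minimax optimal criterion for the inner dimension of a random dot product graph under an eigenvalue condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a criterion that estimates the non-negative rank of an edge probability matrix from one random graph, without assuming that it equals the rank or that the factorization is unique or separable. Given a bound $\Delta/n$ on the edge probabilities, the estimate is at most the true value with high probability, whatever the matrix. If the non-zero eigenvalues have modulus at least $\lambda\Delta$ and $\Delta$ exceeds a constant depending on $\lambda$, the criterion rejects any fixed inner dimension $k$ whose normalized $\ell_1$ error exceeds a constant multiple of an explicit rate. The rate is $(\log\log n/\log n)^2$ for bounded $\Delta$ and $\Delta^{-1/2}(\log n)^{-3/2}$ for $\Delta\ge\log n$. For every $k\ge3$ and small enough $\lambda$, no test improves on this rate, even if the rank is known to be $k$. The same results hold for symmetric factorizations of positive semidefinite matrices.

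## 1 Introduction

**Non-negative factorization of a matrix of edge probabilities.** Let $X$ be a symmetric $n\times n$ matrix with entries in $[0,1]$, and let $1\le\Delta\le n$ be known. We observe the adjacency matrix $A$ of a graph without loops whose edges are independent, with
$$\mathbb P(A_{ij}=1)=P_{ij},\qquad P:=(\Delta/n)X.\tag{1}$$
When $X=YY^\top$, this is a random dot product graph [1] with expected degrees at most $\Delta$.

The non-negative rank $r_+(X)$ is the least inner dimension of a factorization $X=WH$ with $W,H\ge0$. We measure the failure of inner dimension $k$ by
$$\varepsilon_k(X):=\inf_{W\in\mathbb R_+^{n\times k},\ H\in\mathbb R_+^{k\times n}}\ \frac1{n^2}\sum_{i,j}|X_{ij}-(WH)_{ij}|.\tag{2}$$
Requiring $H=W^\top$ gives the completely positive rank $r_{\rm cp}(X)$, which may be infinite, and the error $\varepsilon_k^{\rm cp}(X)$.

Lee, Wang, Tang, Rosen and Priebe [2] proposed to select $k$ from the output of a factorization algorithm, and studied their criterion on random dot product graphs. They assume that the factorization is unique and that $r_+(X)=\operatorname{rank}X$. This assumption matters: on the swimmer data, which are 16-separable, their criterion returns at best the rank 13. Nor is it automatic for dot product graphs, contrary to a remark in [2, Section 3]. The positive semidefinite matrix
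$$K_\square:=\frac14\begin{pmatrix}2&1&0&1\\1&2&1&0\\0&1&2&1\\1&0&1&2\end{pmatrix}\tag{3}$$
has rank 3 and non-negative rank 4. Indeed, its zeros force the supports of the four rows of $W$ to be pairwise incomparable, which is impossible within a set of three elements.

We ask whether, and how finely, the inner dimension itself can be determined from $A$. The answer is expressed by
$$\omega:=\min\Big\{1,\sqrt{\tfrac{\log n}{\Delta}}\Big\},\qquad L:=\frac{\log n}{\log\big(e+\frac{\log n}{\Delta}\big)},\qquad \psi:=\frac{\omega}{L^2}.\tag{4}$$
In Section 3 we use part of the graph to compute a matrix $\Phi$ of vertex weights. We then compress an unused block $A_{11}$ of $A$ to $\hat M:=\Phi^\top A_{11}\Phi/(n\Delta)$, and factorize $\hat M$ in place of $A$.

**Definition 1.1.** The *compressed factorization criterion* is
$$\mathrm{CFC}(k):=\inf_{W,H\ge0}\ \max_{\alpha,\beta}|\hat M_{\alpha\beta}-(WH)_{\alpha\beta}|,$$
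where the inner dimension is $k$. Let $m:=\lfloor\log n\rfloor$. The estimate $\hat r$ is the least $k\in\{0,\dots,m\}$ with $\mathrm{CFC}(k)<\psi$, or $m+1$ if there is none. Requiring $H=W^\top$ gives $\hat r_{\rm cp}$.

The power of the criterion is analyzed under one assumption, with a fixed $\lambda\in(0,1]$ that need not be known.

**Condition 1.** Every non-zero eigenvalue of $X$ has modulus at least $\lambda n$.

We prove three statements, together with their completely positive versions.

1. For every $X$, with high probability $\hat r\le r_+(X)$ (Theorem 3.1).
2. Under Condition 1, for $\Delta\ge\Delta_0(\lambda)$ and fixed $k$, with high probability $\hat r>k$ whenever $\varepsilon_k(X)\ge C\psi$ (Theorem 3.2).
3. For $k\ge3$ and small enough $\lambda$, no test separates $r_+(X)=k$ from $\varepsilon_k(X)\ge c\psi$, even among dot product graphs of rank exactly $k$ (Theorem 4.1).

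Thus $\psi$ is the minimax rate, on these classes, for testing an inner dimension, and in particular for checking the assumption $r_+(X)=\operatorname{rank}X$. For comparison, matching the spectral residual of a fit against the noise level guarantees only the resolution $\Delta^{-1/2}$. We always have $\psi=o(\Delta^{-1/2})$. In particular $\psi\to0$ at bounded degree, where each vertex has only a few edges, and so $\hat r$ is consistent there (Corollary 3.1). The worst case is nevertheless expensive: at bounded degree, detecting a gap $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-1/2}\log(1/\varepsilon)))$ vertices.

Some restriction $\Delta\ge\Delta_0(\lambda)$ is necessary, because a two-block model below the Kesten–Stigum threshold is contiguous to an Erdős–Rényi graph [3]. We do not find the best $\Delta_0$, and our constants are not tuned for practical use.

**Related works.** Scree plot rules [4] and estimators of the number of communities [5, 6] target the ordinary rank, or work in models where it equals the number of factors. Kasahara and Shimotsu [7] use the rank as a lower bound for the non-negative rank of a mixture. The methods of [8] and [9] count factors using anchor words or data near every vertex of a latent polytope. The non-negative rank is lower semicontinuous [10], which suggests one-sided inference in the sense of Donoho [11]. Testing complete positivity without a bound on the inner dimension is studied in [12].

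The closest work on graphs is that of Abbe, Li and Sly [13], following [14]. They learn a low-rank graphon consistently at bounded degree, assuming equal expected degrees and simple eigenvalues above the Kesten–Stigum threshold. This would detect a fixed positive gap in (2), but does not give the optimal rate. We borrow their idea of combining approximate eigenvectors with weighted star counts.

Unbiased estimation of approximating polynomials comes from [15, 16]. Reaching the edge of a support with a non-negative polynomial density is the idea of Lasserre's hierarchy [17]. Lemma 2.1 is related to the rounding argument of Rothvoß [18]. Our lower bound uses the priors of Juditsky and Nemirovski [19], from which Blanchard, Carpentier and Gutzeit [20] obtained a lower bound with a factor $(\log n)^{-3/2}$ for testing whether a Gaussian mean lies in a known orthant. In our problem the cone is unknown, the inner dimension may exceed the rank, and the null hypothesis contains matrices with arbitrarily small eigenvalues.

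## 2 Compressed Factorization Criterion

If $X=WH$ and $\Phi\ge0$, then $\Phi^\top X\Phi=(\Phi^\top W)(H\Phi)$. So non-negative weights cannot increase the inner dimension. This section gives a deterministic converse.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $s_\pm:=\max\{\pm s,0\}$. Assume Condition 1, and let $X=U\Sigma U^\top$ be the reduced eigendecomposition, of rank $d$. Let $x_i\in\mathbb R^d$ be the rows of $U|\Sigma|^{1/2}$ and let $J:=\operatorname{sign}\Sigma$. Then
$$X_{ij}=x_i^\top Jx_j,\qquad d\le\lambda^{-2},\qquad \|x_i\|^2\le\lambda^{-1},\qquad \lambda I\preceq\frac1n\sum_ix_ix_i^\top\preceq I.\tag{5}$$
The two middle bounds follow from $\|X\|_F^2\le n^2$ and $\lambda n\|x_i\|^2\le(X^2)_{ii}\le n$.

**Definition 2.1.** A finite family $\{u_\alpha\}$ in the unit ball of $\mathbb R^d$ is a *$(K,\tau)$-cover* if
$$\frac1n\sum_{i=1}^n\langle a,x_i\rangle_+\le K\Big(\max_\alpha\langle a,u_\alpha\rangle_++\tau\|a\|\Big)\quad\text{for all }a\in\mathbb R^d.\tag{6}$$

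**Lemma 2.1.** *Let $\{u_\alpha\}$ be a $(K,\tau)$-cover, and let $N$ be a seminorm on $\mathbb R^d\times\mathbb R^k$ with $N(x,0)\le\|x\|$. Suppose that there are $w_\alpha\in\mathbb R^k_+$ with $N(u_\alpha,w_\alpha)\le K\tau$ for all $\alpha$. Then there are $w'_i\in\mathbb R_+^k$ with*
$$\frac1n\sum_iN(x_i,w_i')\le C(d,k,K)\,\tau.$$

*Proof.* We may assume $N\not\equiv0$. An Auerbach basis of the quotient by the kernel of $N$ gives $q\le d+k$ and linear maps $T_1,T_2$ into $\mathbb R^q$ such that
$$\|T_1x+T_2w\|_\infty\le N(x,w)\le q\|T_1x+T_2w\|_\infty.$$
By linear programming duality,
$$e(x):=\min_{w\ge0}\|T_1x+T_2w\|_\infty=\max\{\langle T_1^\top\mu,x\rangle:\ \|\mu\|_1\le1,\ T_2^\top\mu\ge0\}.$$
The polytope on the right is defined by at most $2^q+k$ inequalities, so its number of vertices is bounded in terms of $d$ and $k$. Let $a_j$ be the images of these vertices under $T_1^\top$.

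Since $\langle a_j,x\rangle\le e(x)\le\|x\|$, we have $\|a_j\|\le1$. Also $\langle a_j,u_\alpha\rangle\le e(u_\alpha)\le K\tau$. Hence (6) gives $n^{-1}\sum_i\langle a_j,x_i\rangle_+\le K(K+1)\tau$ for each $j$. Let $w_i'$ attain $e(x_i)$. Then $N(x_i,w_i')\le q\sum_j\langle a_j,x_i\rangle_+$, and we average over $i$. ∎

**Theorem 2.1.** *Assume Condition 1. Let $\{u_\alpha\}$ be a $(K,\tau)$-cover, and suppose that $w_\alpha,h_\beta\in\mathbb R^k_+$ satisfy*
$$|u_\alpha^\top Ju_\beta-\langle w_\alpha,h_\beta\rangle|\le K\tau\quad\text{for all }\alpha,\beta.\tag{7}$$
*Then $\varepsilon_k(X)\le C\tau$, where $C=C(\lambda,k,K)$. If $X$ is positive semidefinite and $h_\alpha=w_\alpha$ for all $\alpha$, then also $\varepsilon_k^{\rm cp}(X)\le C\tau$.*

*Proof.* Apply Lemma 2.1 to $N(x,w):=\max_\beta|x^\top Ju_\beta-\langle w,h_\beta\rangle|$ to obtain vectors $w_i'\ge0$. Next put
$$N'(x,h):=\frac1n\sum_i|x_i^\top Jx-\langle w_i',h\rangle|.$$
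By (5), $N'(x,0)\le\|x\|$. Moreover $N'(u_\beta,h_\beta)\le n^{-1}\sum_iN(x_i,w_i')\le C\tau$. A second application of the lemma, with a larger $K$, gives $h_j'\ge0$ with $n^{-1}\sum_jN'(x_j,h_j')\le C\tau$. This is the first claim.

For the second claim $J=I$, and we may assume that $\tau$ is small, since $\varepsilon_k^{\rm cp}\le1$. For a unit vector $a$, (5) gives $n^{-1}\sum_i|\langle a,x_i\rangle|\ge\lambda^{3/2}$. By (6) for $\pm a$, we get $\max_\alpha|\langle a,u_\alpha\rangle|\ge c>0$. We can therefore choose $d$ of the $u_\alpha$, each at distance at least $c$ from the span of the earlier ones. They form the columns of a matrix $V$ with $\|V^{-1}\|\le C$.

Let $W_0$ have the corresponding $w_\alpha$ as columns, and set $Q_0:=W_0V^{-1}$. By (7), $Q_0^\top Q_0=I+O(\tau)$ and $Q_0^\top w_\alpha=u_\alpha+O(\tau)$ for all $\alpha$. The isometry $Q:=Q_0(Q_0^\top Q_0)^{-1/2}$ thus satisfies $Q^\top w_\alpha=u_\alpha+O(\tau)$. By (7) with $\beta=\alpha$,
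$$\|(I-QQ^\top)w_\alpha\|^2=\|w_\alpha\|^2-\|Q^\top w_\alpha\|^2=O(\tau).$$
Now apply Lemma 2.1 to $N(x,w):=\|Q^\top w-x\|+\sqrt\tau\,\|(I-QQ^\top)w\|$. Write $e_i:=Q^\top w_i'-x_i$ and $v_i:=(I-QQ^\top)w_i'$. The average of $\|e_i\|$ is $O(\tau)$ and the average of $\|v_i\|$ is $O(\sqrt\tau)$. The claim follows from
$$\langle w_i',w_j'\rangle-X_{ij}=\langle x_i,e_j\rangle+\langle e_i,x_j\rangle+\langle e_i,e_j\rangle+\langle v_i,v_j\rangle.\qquad∎$$

## 3 Application to Random Dot Product Graphs

We now construct weights that act as if they were non-negative for every $X$ of rank at most $m$, and that produce a $(C,\psi)$-cover under Condition 1.

Constants $c,C>0$ depend at most on $\lambda$ and $k$, and are absolute until Condition 1 is invoked. Inequalities are asserted for large $n$. "With high probability" means with probability $1-o(1)$, uniformly in $X$ and $\Delta$. Put
$$\Lambda:=\log n,\quad c_0:=10^{-4},\quad L_1:=\lceil c_0L\rceil,\quad B:=n^{1/30},\quad\eta:=n^{-1/40}.$$
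We will use that $L\le\Lambda$, that $L\to\infty$, and that $\psi\ge\Delta^{-1/2}\Lambda^{-2}\ge n^{-1/2}\Lambda^{-2}$.

Let $T_{L_1}$ be the Chebyshev polynomial of degree $L_1$, and define the polynomial
$$g(s)=\sum_{l<L_1}g_ls^l:=\frac{6\omega}{L_1^2\,s}\Big(T_{L_1}\Big(1+\frac s{6\omega}\Big)-1\Big).$$
Recall that $|T_{L_1}|\le1$ on $[-1,1]$, that $T_{L_1}'(1)=L_1^2$, and that $T_{L_1}(1+x)$ has non-negative coefficients with sum $T_{L_1}(2)\le4^{L_1}$. Consequently
$$g\ge1\ \text{on }[0,\infty),\qquad 0\le|s|g(s)\le\frac{12\omega}{L_1^2}\ \text{on }[-12\omega,0],\qquad\sum_l|g_l|(6\omega)^l\le4^{L_1}.\tag{8}$$

**Definition 3.1 (probes).** Assign the vertices to sets $V_0$ and $V_1$ by independent fair coins. Subscripts $00$ and $11$ denote the corresponding blocks of a matrix. Let $A'$ be $A_{00}$ after deleting all edges at vertices whose degree in $A_{00}$ exceeds $2\Delta$.

For $d\le m$, let $U_d$ contain the first $d$ orthonormal eigenvectors of $A'$, in decreasing order of the modulus of the eigenvalue, and let $\Pi_d:=U_dU_d^\top$. Let $Z_j$ be the rows of $Z:=\sqrt n\,U_d$, and let $z_j:=Z_j/\max\{1,\|Z_j\|\}$. A *probe* is a pair $\alpha=(\ell,t)$ with
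$$\ell=(\langle\theta,z_j\rangle)_{j\in V_0},\qquad 1\le d\le m,\quad\theta\in n^{-1}\mathbb Z^d,\quad\|\theta\|\le1,\qquad t\in\{0,\tfrac1n,\dots,1\}.$$
Finally, let $\Pi:=\Pi_m$ if $\Delta>n^{9/10}$, and $\Pi:=0$ otherwise.

We ignore the exponentially unlikely event $|V_0|<n/3$. There are at most $e^{2\Lambda^2}$ probes, and each has $\|\ell\|_\infty\le1$. For $i\in V_1$ put
$$p_i:=(P_{ij})_{j\in V_0},\qquad s_{i\alpha}:=\langle\ell,p_i\rangle/\Delta-t\in[-2,1].$$
The weight of $i$ will estimate $g(s_{i\alpha})$ when $s_{i\alpha}$ is near zero, and the indicator of $s_{i\alpha}>0$ otherwise.

**Definition 3.2 (weights).** For each $i\in V_1$, draw an independent uniform $\sigma\in\{0,1\}^{V_0}$. Put $b:=(2\sigma_jA_{ij})_{j\in V_0}$ and $\hat p:=\Pi b$. For a probe $\alpha=(\ell,t)$, let $\hat s$ be $\langle\ell,b\rangle/\Delta-t$ clipped to $[-2,1]$, and put
$$y_0:=\frac{\langle\ell,\hat p\rangle}\Delta-t,\qquad y_j:=\frac{2(1-\sigma_j)\ell_j(A_{ij}-\hat p_j)}\Delta,$$
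$$G(z):=e^{zy_0}\prod_{j\in V_0}(1+zy_j),\qquad\hat g:=\sum_lg_l\,G^{(l)}(0).$$
The matrix $\Phi$ has entries
$$\phi_{i\alpha}:=\begin{cases}1,&\hat s>6\omega,\\ \eta+(\hat g\text{ clipped to }[-B,B]),&|\hat s|\le6\omega,\\0,&\hat s<-6\omega.\end{cases}$$

This completes the definition of $\hat M$. Note that $|\phi_{i\alpha}|\le2B$. Centering at $\hat p$ removes a bias that arises in dense graphs. Call $i\in V_1$ *regular* if $\|(I-\Pi)p_i\|\le\Delta^{1/2}n^{-1/20}$.

**Lemma 3.1.** *If $d:=\operatorname{rank}X\le m$, then with high probability $\|(I-\Pi_d)P_{00}\|\le C\sqrt\Delta$, and at most $n^{1/4}$ vertices of $V_1$ are not regular.*

*Proof.* We use [21, Theorem 2.1 and Remark 2.2]: for independent edges with probabilities at most $\Delta/n$, deleting the edges at vertices of degree above $2\Delta$ gives $\|A'-\mathbb EA_{00}\|\le C\sqrt\Delta$ with high probability. The diagonal of $P$ has norm at most 1, so $\|A'-P_{00}\|\le C\sqrt\Delta$. Weyl's inequality gives $\|(I-\Pi_d)A'\|\le\|A'-P_{00}\|$, and the first claim follows.

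If $\Delta\le n^{9/10}$, every vertex is regular, because $\|p_i\|^2\le\Delta^2/n$. Suppose $\Delta>n^{9/10}$. Let $R$ consist of $d$ rows of $X$ spanning the largest volume. By Cramer's rule $X=FR$, where $F$ has entries in $[-1,1]$. Let $f_i$ be the rows of $F$, and let $v_i:=(F^\top F+\Lambda^3I)^{-1/2}f_i$.

Then $\|v_i\|^2\le\Lambda^{-2}$ and $\sum_iv_iv_i^\top\preceq I$, so $\|\sum_i(v_iv_i^\top)^2\|\le\Lambda^{-2}$. By the bound for matrix Rademacher series [22], a sum $\sum_i\pm v_iv_i^\top$ with fair signs has norm above $1/2$ with probability at most $2me^{-\Lambda^2/8}$. Taking the signs from the vertex split, with high probability
$$F^\top F\preceq4\sum_{i\in V_0}f_if_i^\top+\Lambda^3I.$$
Since $\|R\|_F^2\le mn$, it follows that
$$\sum_{i\in V_1}\|(I-\Pi)p_i\|^2\le4\|P_{00}(I-\Pi)\|_F^2+\Lambda^3mn\le Cn\Lambda^4.$$
Each vertex that is not regular contributes more than $n^{4/5}$ to this sum. ∎

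In the next lemma we condition on $\mathcal F:=(V_0,A_{00})$, which determines $\Pi$ and the probes.

**Lemma 3.2.** *For each regular $i$ and each probe $\alpha$ there is an event $\mathcal E_{i\alpha}$, determined by the pair $(\sigma,b)$ of vertex $i$ and of probability at least $1-1/n$, such that $\gamma_{i\alpha}:=\mathbb E[\phi_{i\alpha}1_{\mathcal E_{i\alpha}}]$ satisfies*
$$\mathbb E[\phi_{i\alpha}^21_{\mathcal E_{i\alpha}}]\le n^{1/10}\gamma_{i\alpha},\qquad\gamma_{i\alpha}\ge\tfrac12\ \text{ if }s_{i\alpha}\ge0,\qquad\gamma_{i\alpha}(s_{i\alpha})_-\le C\psi.\tag{9}$$
*In particular $\gamma_{i\alpha}\ge0$.*

*Proof.* We drop the indices. Put $\zeta_j:=(1-2\sigma_j)\ell_j$, and let $\mathcal E$ be the event
$$|\hat s-s|\le6\omega,\qquad\|p-\hat p\|\le\Delta^{1/2}n^{-1/25},\qquad|\langle\zeta,p-\hat p\rangle|\le\Delta^{1/2}n^{-1/25}.$$

*Probability of $\mathcal E$.* If $\Delta\le\Lambda$, the first inequality always holds. Otherwise, the variables $\ell_j(b_j-p_j)$ are independent, centered and bounded by 2, with total variance at most $2\Delta$. By Bernstein's inequality the first inequality fails with probability at most $2n^{-3}$.

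For a fixed unit vector $v$, Hoeffding's inequality bounds both $|\langle v,b-p\rangle|$ and $|\langle v,\zeta\rangle|$ by $\Lambda$, except with probability $4e^{-\Lambda^2/2}$. Apply this to an orthonormal basis of the range of $\Pi$ and to the direction of $(I-\Pi)p$. Since $p-\hat p=(I-\Pi)p-\Pi(b-p)$, both $\|p-\hat p\|$ and $|\langle\zeta,p-\hat p\rangle|$ are then at most $\Lambda\Delta^{1/2}n^{-1/20}+\Lambda^3$. The term $\Lambda^3$ is present only when $\Delta>n^{9/10}$. Thus $\mathbb P(\mathcal E)\ge1-1/n$.

*Moments of $\hat g$.* Fix $(\sigma,b)$ in $\mathcal E$ with $|\hat s|\le6\omega$, so that $|s|\le12\omega$. Write $\mathbb E'$ for the conditional expectation. The $y_j$, $j\in V_0$, are conditionally independent, with means $\bar y_j=2(1-\sigma_j)\ell_j(p_j-\hat p_j)/\Delta$. Put $s':=y_0+\sum_j\bar y_j=s+\langle\zeta,p-\hat p\rangle/\Delta$. Then
$$|s'-s|\le\Delta^{-1/2}n^{-1/25},\qquad\sum_j\bar y_j^2\le4\Delta^{-1}n^{-2/25},\qquad\sum_j\mathbb E'y_j^2\le8/\Delta.$$
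Let $\varrho:=c_0\Delta\omega$. Then $\varrho\omega=c_0\min\{\Delta,\Lambda\}$, $\varrho^2/\Delta\le c_0^2\Lambda$ and $e^{\varrho|s|}\le n^{12c_0}$. For complex $z$ with $|z|=\varrho$, the inequality $|\log(1+v)-v|\le|v|^2$ for $|v|\le1/2$ gives
$$\mathbb E'G(z)=e^{zy_0}\prod_j(1+z\bar y_j)=e^{zs}\big(1+O(\Lambda^{1/2}n^{-1/25})\big).$$
Also,
$$\mathbb E'|G(z)|^2=e^{2y_0\operatorname{Re}z}\prod_j\big(1+2\bar y_j\operatorname{Re}z+\varrho^2\mathbb E'y_j^2\big)\le e^{2\varrho|s'|+8\varrho^2/\Delta}\le n^{25c_0}.$$
Since $L_1\le2c_0L\le2c_0\Lambda$, we have $L_1/(6\omega\varrho)\le e+\Lambda/\Delta$. Hence (8) gives
$$\sum_l|g_l|\,l!\,\varrho^{-l}\le\big(4(e+\Lambda/\Delta)\big)^{L_1}\le(e+\Lambda/\Delta)^{3L_1}\le n^{6c_0}.$$
Cauchy's formula on $|z|=\varrho$ and Minkowski's inequality now yield
$$|\mathbb E'\hat g-g(s)|\le n^{18c_0-1/30},\qquad\mathbb E'\hat g^2\le n^{37c_0}.$$
Clipping changes the mean by at most $\mathbb E'\hat g^2/B\le n^{37c_0-1/30}$. Both errors are $o(\eta)$, so
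$$g(s)+\eta/2\le\mathbb E'\phi\le g(s)+2\eta.\tag{10}$$

*Conclusion.* In the case just treated $g(s)\ge0$, so $\mathbb E'\phi^2\le4B^2\le n^{1/10}\mathbb E'\phi$. On the rest of $\mathcal E$ we have $\phi\in\{0,1\}$. This proves the first part of (9).

If $s\ge0$, then $\hat s\ge-6\omega$ on $\mathcal E$, so $\mathbb E'\phi\ge1$ throughout $\mathcal E$. If $s<0$, then $\hat s<6\omega$ on $\mathcal E$, so either $\phi=0$ or (10) applies. In the latter case $|s|\,\mathbb E'\phi\le12\omega/L_1^2+24\omega\eta\le C\psi$. ∎

Set $\gamma_{i\alpha}:=0$ for vertices that are not regular, and let $M:=\Phi^\top X_{11}\Phi/n^2$.

**Lemma 3.3.** *Let $\operatorname{rank}X\le m$. For each probe, let at most $n$ vectors $f\in[0,1]^{V_1}$ be specified as functions of $\mathcal F$. With high probability, for all probes and all their specified vectors,*
$$\Big|\frac1n\sum_{i\in V_1}(\phi_{i\alpha}-\gamma_{i\alpha})f_i\Big|\le\frac1{2n}\sum_{i\in V_1}\gamma_{i\alpha}f_i+n^{-2/3},\tag{11}$$
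*and every entry of $\hat M-M$ has modulus at most $\psi/4$.*

*Proof.* Condition on $\mathcal F$ satisfying Lemma 3.1, and fix $\alpha$ and $f$. Over regular $i$, the variables $f_i\phi_{i\alpha}1_{\mathcal E_{i\alpha}}$ are independent and bounded by $2B$. Their sum has mean $\mu:=\sum_i\gamma_{i\alpha}f_i$ and, by (9), variance at most $n^{1/10}\mu$. By Bernstein's inequality it deviates from $\mu$ by more than $\mu/2+n^{1/4}$ with probability at most $2\exp(-n^{3/20}/5)$.

The probability that at least $n^{1/4}$ of the independent events $\mathcal E_{i\alpha}$ fail is at most $1/\lceil n^{1/4}\rceil!$. Otherwise the failing and non-regular vertices contribute at most $4Bn^{1/4}=o(n^{1/3})$. A union bound proves (11).

Given the split, $A_{11}$ is independent of $\Phi$. Conditionally on $\Phi$, the variable $n\Delta\hat M_{\alpha\beta}$ is a sum of independent terms bounded by $8B^2$, with total variance at most $32B^4n\Delta$. It deviates from its mean by more than $n^{1/10}\sqrt{n\Delta}$ with probability at most $2\exp(-cn^{1/15})$. The absence of loops shifts the mean of $\hat M_{\alpha\beta}$ from $M_{\alpha\beta}$ by at most $4B^2/n$. After a union bound, all entries of $\hat M-M$ are bounded by $n^{-2/5}\Delta^{-1/2}+4B^2/n=o(\psi)$. ∎

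**Theorem 3.1.** *For every symmetric $X\in[0,1]^{n\times n}$ and every $1\le\Delta\le n$, with high probability $\hat r\le r_+(X)$ and $\hat r_{\rm cp}\le r_{\rm cp}(X)$.*

*Proof.* If $k:=r_+(X)>m$, there is nothing to prove. Otherwise $\operatorname{rank}X\le m$. Write $X=WH$ with each column of $W$ scaled to have maximum 1, so that all entries of $W$ and $H$ lie in $[0,1]$. Let $W_1,H_1$ be their restrictions to $V_1$. Then
$$M=(\Phi^\top W_1/n)(H_1\Phi/n).$$
Apply (11) to the columns of $W_1$ and the rows of $H_1$. The entries of both factors lie in $[-n^{-2/3},2B]$. Replacing them by their positive parts changes each entry of the product by at most $4mBn^{-2/3}=o(\psi)$. Hence $\mathrm{CFC}(k)<\psi$.

If $X=WW^\top$, then $W$ has entries in $[0,1]$ because $X_{ii}\le1$. The same argument then gives a symmetric factorization. ∎

For the power of the criterion, put
$$\tilde u_\alpha:=\frac1n\sum_{i\in V_1}\phi_{i\alpha}x_i,\qquad u_\alpha:=\frac{\tilde u_\alpha}{1+\|\tilde u_\alpha\|}.$$

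**Lemma 3.4.** *There is $\Delta_0(\lambda)$ such that, under Condition 1 and for $\Delta\ge\Delta_0(\lambda)$, the family $\{u_\alpha\}$ is a $(C,\psi)$-cover with high probability.*

*Proof.* We use only probes with $d=\operatorname{rank}X$, and may assume $d\ge1$. With $S:=n^{-1}\sum_{j\in V_0}x_jz_j^\top$, we have
$$\langle\ell,p_i\rangle/\Delta=\langle JS\theta,x_i\rangle.\tag{12}$$

*The probes reach every direction.* By Hoeffding's inequality, $\sum_{j\in V_0}x_jx_j^\top\succeq(\lambda n/4)I$ with high probability. For a unit vector $a$, let $v:=(\langle a,x_j\rangle)_{j\in V_0}$. Then $\lambda n/4\le\|v\|^2\le n$, and (5) gives $\|v\|_1\ge\lambda^{3/2}n/4$.

The vector $v$ lies in the range of $P_{00}$, whose non-zero singular values are at least $\lambda\Delta/4$. So Lemma 3.1 gives $\|v-\Pi_dv\|\le C\sqrt{n/\Delta}$. Take $\theta:=Z^\top v/n$, so that $\|\theta\|\le1$ and $Z\theta=\Pi_dv$. The numbers $\nu_j:=\max\{1,\|Z_j\|\}$ have sum at most $n+n\sqrt d\le2n/\lambda$. By the Cauchy–Schwarz inequality,
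$$\langle a,S\theta\rangle=\frac1n\sum_j\frac{v_j(\Pi_dv)_j}{\nu_j}\ge\frac{\|v\|_1^2}{n\sum_j\nu_j}-\frac{\|v\|\,\|v-\Pi_dv\|}n\ge\frac{\lambda^4}{32}-\frac C{\sqrt\Delta}.$$
For $\Delta\ge\Delta_0(\lambda)$, the least singular value of $S$ is therefore at least $\kappa:=\lambda^4/64$.

*A probe for a given direction.* We use (11) for the vectors with entries
$$t+(s_{i\alpha})_+,\qquad(s_{i\alpha})_-/2,\qquad\sqrt\lambda\,(x_{ij})_\pm\quad(j\le d),$$
all of which lie in $[0,1]$. Fix a unit vector $a$. Round $\kappa(JS)^{-1}a$ towards zero to a grid point $\theta$. Then $a':=JS\theta$ satisfies $\|a'-\kappa a\|\le C/n$. Put
$$h:=\frac1n\sum_{i\in V_1}\langle a',x_i\rangle_+\in[0,1],\qquad t:=\lfloor nh/2\rfloor/n.$$
Let $\alpha$ be the resulting probe, and let $\bar\gamma:=n^{-1}\sum_i\gamma_{i\alpha}$. By (12),
$$\langle a',x_i\rangle=t+(s_{i\alpha})_+-(s_{i\alpha})_-,\qquad\frac1n\sum_{i\in V_1}(s_{i\alpha})_+\ge h-t\ge t.$$
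Now (11), (9) and Lemma 3.1 give
$$\langle a',\tilde u_\alpha\rangle\ge\frac{t\bar\gamma}2+\frac1{2n}\sum_i\gamma_{i\alpha}(s_{i\alpha})_+-\frac3{2n}\sum_i\gamma_{i\alpha}(s_{i\alpha})_--3n^{-2/3}\ge\frac{t(1+\bar\gamma)}4-C\psi.$$
By (11) for the coordinates, $1+\|\tilde u_\alpha\|\le C(1+\bar\gamma)$. Hence $\langle a',u_\alpha\rangle\ge ct-C\psi$. Since $h\le2t+2/n$, this gives
$$\frac1n\sum_{i\in V_1}\langle a,x_i\rangle_+\le C\big(\langle a,u_\alpha\rangle_++\psi\big).$$

*Passing to all vertices.* Apply Bernstein's inequality to the vertex split, for each point of a $1/n$-net of the unit sphere. With high probability, for all unit $a$,
$$\sum_{i\in V_1}\langle a,x_i\rangle_+\ge\frac14\sum_{i=1}^n\langle a,x_i\rangle_+-Cn^{1/3}.$$
The last two displays prove (6). ∎

**Theorem 3.2.** *For every $\lambda\in(0,1]$ and $k\ge1$ there is $C=C(\lambda,k)$ with the following property. If Condition 1 holds, $\Delta_0(\lambda)\le\Delta\le n$ and $\varepsilon_k(X)\ge C\psi$, then $\hat r>k$ with high probability. For positive semidefinite $X$, the same holds for $\varepsilon_k^{\rm cp}$ and $\hat r_{\rm cp}$.*

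*Proof.* Work on the events of Lemmas 3.3 and 3.4, and suppose that $\hat r\le k$. Then the matrix $M_{\alpha\beta}=\tilde u_\alpha^\top J\tilde u_\beta$ is entrywise within $2\psi$ of a non-negative factorization with inner dimension $k$. Dividing row and column $\alpha$ by $1+\|\tilde u_\alpha\|$ gives (7) with $\tau=\psi$. Theorem 2.1 yields $\varepsilon_k(X)\le C'\psi$, a contradiction if $C>C'$. The scaling preserves symmetric factorizations, so the second claim follows in the same way. ∎

**Corollary 3.1.** *Let $F$ be a distribution on $\mathbb R^d$ such that $\langle y,y'\rangle\in[0,1]$ on its support. Let $X=YY^\top$, where the rows of $Y$ are independent with law $F$. Let $r_+(F)\le\infty$ be the supremum of the non-negative ranks of Gram matrices of finite subsets of the support. There is a constant $\Delta_0(F)$ such that $\hat r\to r_+(F)$ in probability whenever $\Delta_0(F)\le\Delta\le n$. The analogous statement holds for $\hat r_{\rm cp}$.*

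*Proof.* Theorem 3.1 gives $\hat r\le r_+(F)$ with probability tending to one. By the law of large numbers, Condition 1 holds with probability tending to one for some $\lambda=\lambda(F)$.

Let $k<r_+(F)$. Matrices of a given size with non-negative rank at most $k$ form a closed set, since their factors can be normalized to be bounded. So there are finitely many support points whose Gram matrix is at entrywise distance $2\delta>0$ from this set. Choose disjoint neighborhoods of these points on which inner products change by at most $\delta$. With probability tending to one, each contains at least $cn$ latent positions, where $c>0$ depends on $F$ and $k$.

Averaging any $WH$ over these groups of vertices does not increase its inner dimension. Hence $\varepsilon_k(X)\ge c^2\delta$. Since $\psi\to0$, Theorem 3.2 applies. The symmetric case is identical. ∎

**Remark 3.1 (computation).** The proofs allow a fixed cap $m$, provided that $m\ge\max\{k,\lambda^{-2}\}$ in Theorem 3.2. A variant of $\hat r$ then needs one eigendecomposition and polynomially many arithmetic operations. We reduce the number of variables, as in [23]. Accept $k$ if there are a set $I$ of at most $k$ rows and a matrix $V\in\mathbb R^{I\times k}$ such that:

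- for each $\alpha$, some row vector $\xi\in[-1,1]^I$ has $\xi V\ge0$ and $\|\hat M_{\alpha\cdot}-\xi\hat M_{I\cdot}\|_\infty\le(k+1)\psi$;
- for each $\beta$, some $h\in\mathbb R_+^k$ has $\|Vh-\hat M_{I\beta}\|_\infty\le\psi$.

If $\mathrm{CFC}(k)<\psi$, a row basis of $W$ of largest volume supplies $V$. Conversely, acceptance implies $\mathrm{CFC}(k)\le(2k+1)\psi$. Theorems 3.1 and 3.2 therefore hold for this variant. Each condition involves a bounded number of variables, so one can eliminate $\xi$ and $h$ from each condition separately and then decide the existence of $V$, all in polynomial time [24].

## 4 Least Favorable Cases

In this section $r$ denotes either $r_+$ or $r_{\rm cp}$, and constants depend only on $k\ge3$.

### 4.1 A family that crosses the boundary

Let $q:=k+1$ and $K_1:=K_\square\oplus I_{k-3}$. This matrix is positive semidefinite and doubly stochastic, of rank $k$. No non-negative rank-one term of a factorization meets two diagonal blocks, so $r(K_1)>k$ by (3).

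Write $(K_1)_{ab}=1/q+\langle v_a,v_b\rangle$, where $v_1,\dots,v_q$ span $\mathbb R^{k-1}$ and sum to zero. For $t\in[0,1]$ put
$$y(a,t):=(q^{-1/2},tv_a)\in\mathbb R^k,\qquad S_t:=tI+(1-t)\mathbf 1\mathbf 1^\top/q.$$
Let $K_t$ be the Gram matrix of the vectors $y(a,t)$. Then $K_{ut}=S_uK_tS_u$.

For small $t$, one rotation takes all $y(a,t)$ into the positive orthant, so $r(K_t)\le k$. By closedness and the identity above, $\{t:r(K_t)\le k\}$ is an interval $[0,t_*]$ with $0<t_*<1$.

**Lemma 4.1.** *If $t_*<t\le1$ and $K'$ is a $q\times q$ matrix with $r(K')\le k$, then $\|K'-K_t\|\ge c(t-t_*)$.*

*Proof.* Suppose that $\epsilon:=\|K'-K_t\|<c(t-t_*)$ for a small $c$. Let $K_t=U\Sigma U^\top$ be the reduced eigendecomposition. The eigenvalues in $\Sigma$ are bounded away from zero for $t\ge t_*$. Thus $\Sigma':=U^\top K'U=\Sigma+O(\epsilon)$ is invertible. Since $\operatorname{rank}K'\le k$,
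$$K'=F_1\Sigma'F_2,\qquad F_1:=K'U\Sigma'^{-1}=U+O(\epsilon),\qquad F_2:=\Sigma'^{-1}U^\top K'=U^\top+O(\epsilon),$$
and $U^\top F_1=F_2U=I$.

Choose $G_1,G_2=I+O(\epsilon)$ with $G_1\Sigma'G_2=\Sigma$. For symmetric $K'$ take $G_1=G_2^\top=\Sigma^{1/2}\Sigma'^{-1/2}$, and otherwise take $G_2=I$. The matrices
$$Q_1:=I+(UG_1-F_1)U^\top,\qquad Q_2:=I+U(G_2U^\top-F_2)$$
are $I+O(\epsilon)$ and satisfy $Q_1K'Q_2=K_t$. In the symmetric case $Q_2=Q_1^\top$.

Let $u:=(t+t_*)/(2t)$. Every entry of $S_u$ is at least $(t-t_*)/(2q)$, so $S_uQ_1$ and $Q_2S_u$ are non-negative if $c$ is small. Then $K_{ut}=(S_uQ_1)K'(Q_2S_u)$ has $r(K_{ut})\le k$. This contradicts $ut>t_*$. ∎

### 4.2 The lower bound

**Theorem 4.1.** *For each $k\ge3$ there are $\lambda_k,c_k>0$ with the following property. Let $\mathcal X$ be the set of positive semidefinite $X\in[0,1]^{n\times n}$ of rank exactly $k$ that satisfy Condition 1 with $\lambda=\lambda_k$. Uniformly over $1\le\Delta\le n$ and over all possibly randomized tests based on $A$,*
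$$\sup_{X\in\mathcal X:\ r_+(X)=k}\mathbb P_X(\text{reject})+\sup_{X\in\mathcal X:\ \varepsilon_k(X)\ge c_k\psi}\mathbb P_X(\text{accept})\ge1-o(1).$$
*The same holds for $r_{\rm cp}$ and $\varepsilon_k^{\rm cp}$.*

*Proof.* Let $L_2:=\lceil6L\rceil$. By [19], in the form stated in [20, Section 6.2.3], there are probability measures $\pi_0$ on $[-1,0]$ and $\pi_1$ on $[-1,0]\cup\{1/(4L_2^2)\}$ with equal moments up to order $L_2$, such that $\pi_1$ gives mass at least $1/2$ to its positive point.

Let $\delta:=c_1\omega$, where $c_1\le\frac12\min\{t_*,1-t_*\}$ is a small constant. Draw independent uniform labels $a_i\in\{1,\dots,q\}$ and independent $\xi_i$, all from $\pi_0$ or all from $\pi_1$. Put $t_i:=t_*+\delta\xi_i$, and let $X$ be the Gram matrix of the positions $y(a_i,t_i)$. Then
$$X_{ij}=t_it_j(K_1)_{a_ia_j}+(1-t_it_j)/q\in[c,1-c],$$
with $c$ independent of $c_1$. The second moment matrix of a position is bounded below by a constant multiple of $I$. So, for a suitable $\lambda_k$, we have $X\in\mathcal X$ with high probability under both priors.

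*The priors are separated.* Under $\pi_0$, every position is a convex combination of the vectors $y(a,t_*)$, so $r(X)\le k$. Under $\pi_1$, put $t:=t_*+\delta/(4L_2^2)$. With high probability, each $y(a,t)$ is the position of at least $n/(3q)$ vertices. Averaging a factorization with error $\epsilon$ in (2) over these groups gives a matrix $K'$ with $r(K')\le k$ that is entrywise within $9q^2\epsilon$ of $K_t$. By Lemma 4.1, $\epsilon\ge c\delta/L_2^2\ge c_k\psi$.

*The graphs are indistinguishable.* We change the law of $\xi_i$ from $\pi_0$ to $\pi_1$ for one vertex $i$ at a time. Condition on $a_i$ and on all other positions. Only the edges at $i$ depend on $\xi_i$. Their probabilities have the form $p_j+\xi_ib_j$, with $|b_j|\le\delta\Delta/n$ and $p_j(1-p_j)\ge c\Delta/n$. Write $\chi:=e+\Lambda/\Delta$. If $c_1$ is small, then
$$V:=\sum_{j\ne i}\frac{b_j^2}{p_j(1-p_j)}\le Cc_1^2\min\{\Delta,\Lambda\}\le\Lambda/\chi.$$
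The likelihood ratio of these edges against $\xi_i=0$ is
$$\prod_{j\ne i}\Big(1+\xi_i\frac{b_j(A_{ij}-p_j)}{p_j(1-p_j)}\Big).$$
Expand the product. Under $\xi_i=0$, terms belonging to different sets of edges are orthogonal. The terms of order at most $L_2$ have equal averages under $\pi_0$ and $\pi_1$. Hence the squared $L^2$ distance between the two averaged ratios is at most
$$4\sum_{l>L_2}\frac{V^l}{l!}\le4\sum_{l>L_2}\Big(\frac{eV}{L_2}\Big)^l\le4\sum_{l>L_2}\chi^{-l/2}\le Cn^{-3}.$$
Here we used $eV/L_2\le e\log\chi/(6\chi)\le\chi^{-1/2}$ and $\chi^L=n$.

Each of the $n$ changes therefore moves the law of $A$ by at most $Cn^{-3/2}$ in total variation. The two mixture laws are within $Cn^{-1/2}$ of each other. With high probability the priors lie in the respective hypotheses, so the two error probabilities of any test sum to at least $1-o(1)$. ∎

## References

[1] S. Young and E. Scheinerman. Random dot product graph models for social networks. In *Algorithms and Models for the Web-Graph*, 138–149, 2007.

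[2] N. H. Lee, I-J. Wang, R. Tang, M. Rosen, and C. E. Priebe. A rank estimation criterion using an NMF algorithm under an inner dimension condition. Preprint, 2014.

[3] E. Mossel, J. Neeman, and A. Sly. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 162, 2015.

[4] M. Zhu and A. Ghodsi. Automatic dimensionality selection from the scree plot via the use of profile likelihood. *Computational Statistics & Data Analysis*, 51, 2006.

[5] C. M. Le and E. Levina. Estimating the number of communities by spectral methods. *Electronic Journal of Statistics*, 16, 2022.

[6] J. Jin, Z. T. Ke, S. Luo, and M. Wang. Optimal estimation of the number of network communities. *Journal of the American Statistical Association*, 118, 2023.

[7] H. Kasahara and K. Shimotsu. Non-parametric identification and estimation of the number of components in multivariate mixtures. *Journal of the Royal Statistical Society B*, 76, 2014.

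[8] X. Bing, F. Bunea, and M. Wegkamp. A fast algorithm with minimax optimal guarantees for topic models with an unknown number of topics. *Bernoulli*, 26, 2020.

[9] C. Bhattacharyya, R. Kannan, and A. Kumar. Finding $k$ in latent $k$-polytope. In *International Conference on Machine Learning*, 2021.

[10] C. Bocci, E. Carlini, and F. Rapallo. Perturbation of matrices and nonnegative rank with a view toward statistical models. *SIAM Journal on Matrix Analysis and Applications*, 32, 2011.

[11] D. L. Donoho. One-sided inference about functionals of a density. *Annals of Statistics*, 16, 1988.

[12] C. Bădescu and R. O'Donnell. Lower bounds for testing complete positivity and quantum separability. arXiv:1905.01542, 2019.

[13] E. Abbe, S. Li, and A. Sly. Learning sparse graphons and the generalized Kesten–Stigum threshold. *Annals of Statistics*, 51, 2023.

[14] P. J. Bickel, A. Chen, and E. Levina. The method of moments and degree distributions for network models. *Annals of Statistics*, 39, 2011.

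[15] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

[16] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

[17] J. B. Lasserre. A new look at nonnegativity on closed sets and polynomial optimization. *SIAM Journal on Optimization*, 21, 2011.

[18] T. Rothvoß. Some 0/1 polytopes need exponential size extended formulations. *Mathematical Programming*, 142, 2013.

[19] A. Juditsky and A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*, 30, 2002.

[20] G. Blanchard, A. Carpentier, and M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics*, 12, 2018. arXiv:1702.03760.

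[21] C. M. Le, E. Levina, and R. Vershynin. Concentration and regularization of random graphs. *Random Structures & Algorithms*, 51, 2017. arXiv:1506.00669.

[22] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[23] S. Arora, R. Ge, R. Kannan, and A. Moitra. Computing a nonnegative matrix factorization – provably. In *Symposium on Theory of Computing*, 145–162, 2012.

[24] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, I–III. *Journal of Symbolic Computation*, 13, 1992.
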